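\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\qprob}{\mathbb Q}
\newcommand{\expec}{\mathbb E}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\Exp}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\fR}{\mathfrak R}
\newcommand{\uS}{\underline S^0}
\newcommand{\pare}[1]{\left(#1\right)}
\newcommand{\bra}[1]{\left[#1\right]}

\title{Portfolio Turnpikes from a Single Comparison}
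\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives short proofs of the abstract, classic, and explicit turnpike
theorems of Guasoni, Kardaras, Robertson, and Xing, under their original
assumptions. The abstract turnpike concerns well-posed utility maximization in an
arbitrage-free semimartingale market, when marginal utility is asymptotically
isoelastic and the safe asset has a deterministic lower bound that grows to
infinity. It follows, with an error bound and without dual variables, from
comparing the optimal payoff with one explicit alternative. The classic and
explicit turnpikes concern diffusions with one state variable, constant total
correlation, a potential bounded above, and an ergodic HJB solution that satisfies
recurrence and integrability conditions. They follow from the abstract turnpike,
martingale representation, and the ergodic theorem for scalar diffusions, without
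parabolic equations.
\end{abstract}

\keywords{Portfolio Choice, Turnpikes, Incomplete Markets, Num\'eraire Property}

\maketitle

\section{Introduction}

The reason to believe in portfolio turnpikes fits in one line: over a long horizon
an investor becomes rich, hence only preferences at high wealth should matter. The
obstacle to a proof is that optimal payoffs can be small in some states. In those
states marginal utility is large, and the assumptions say almost nothing about it.

This paper avoids such states instead of estimating their contribution. By
concavity, optimality can be expressed through the marginal utility of a
\emph{competing} payoff, and the competitor is ours to choose. If it holds a little
of the safe asset, it is large in every state, and its marginal utility is
uniformly close to a power. This observation leads to new proofs of the three
turnpike theorems of \citet*{GKRX}, henceforth GKRX, with no additional
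assumptions.\footnote{Statements and numbering follow the arXiv version of January
2011, where these are Theorems 2.5, 2.19, and 2.20.}

The argument is simpler in three places. First, convergence of optimal payoffs,
which is the core of the abstract turnpike, becomes one calculation
(Proposition~\ref{prop: payoff}), the same for every risk aversion. GKRX reach this
conclusion from the dual description of the optimizers, through five lemmas that
include a comparison of Lagrange multipliers in three separate cases. Here there
are no deflators, multipliers, or inverse marginal utilities, and the outcome is a
bound valid at each horizon.

Second, the step from payoffs to portfolios, for which GKRX appeal to the proof of
a theorem of \citet{Kardaras}, reduces to optional sampling and It\^o's formula for
$e^{-x}$.

Third, in diffusion models the finite-horizon value function is never constructed.
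The optimal isoelastic portfolio is read from the martingale representation of one
random variable, and a single drift computation serves both finite and infinite
horizons. Thus Schauder estimates, the Feynman--Kac theorem, and the dual
verification argument are not needed.

Turnpikes go back to \citet{Mossin}. With independent returns they were developed
by \citet{HR} in discrete time and by \citet{CH} in continuous time, while
\citet*{DRB} treat complete Brownian markets. GKRX remove completeness and
independence at once, and theirs is the closest work to this paper. Since then,
\citet{RX} have extended the diffusion results to matrix-valued factors, and
convergence rates have been found by \citet{BZ} in the Black--Scholes model and by
\citet{Yamamichi} in complete factor models. \citet*{GMX} use duality to compare
certainty equivalents. They also show that the isoelastic payoff itself may serve a
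generic investor poorly, which explains why the competitor below needs a safe
component. We know of no proof of the abstract turnpike in full generality other
than that of GKRX.

Several ingredients are borrowed. Evaluating a monotone map at a test point, rather
than at the solution, is the device of \citet{Minty}, and mixing with the safe
asset is a familiar way to keep wealth away from zero. From GKRX come the use of
the num\'eraire property under the myopic probabilities, the idea of adding the
optimality conditions of the two investors, and the function $h$ of
Section~\ref{sec: diffusion}, which links finite horizons to the long-run
probability of \citet{GR}. The power transformation is due to
\citet{Zariphopoulou}, and its treatment by martingale representation to
\citet{Tehranchi}. The main contribution here is the competitor
\eqref{eq: competitor} and the estimate that it yields.

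Section~\ref{sec: main} states the results. Section~\ref{sec: abstract} proves the
abstract turnpike, and Section~\ref{sec: diffusion} the classic and explicit ones.

\section{Main Results}\label{sec: main}

The first subsection deals with a general market, where convergence holds under
probabilities that depend on the horizon. The second one specializes to diffusions,
where it holds under the physical probability.

\subsection{The Abstract Turnpike}

Fix $p<1$. Investor $0$ has the isoelastic utility $U^0(x)=x^p/p$, or
$U^0(x)=\log x$ if $p=0$. Investor $1$ has a generic utility $U^1=U$.

\begin{ass}\label{ass: utility}
$U:(0,\infty)\to\Real$ is strictly increasing, strictly concave, and of class
$C^1$, with $U'(0)=\infty$ and $U'(\infty)=0$. Moreover,
\begin{equation}\label{eq: conv}
 \fR(x):=U'(x)/x^{p-1}\longrightarrow 1\quad\text{as }x\uparrow\infty. \tag{CONV}
\end{equation}
\end{ass}

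On a probability space $(\Omega,\F,\prob)$ with a right-continuous filtration
$(\F_t)_{t\ge0}$, the market consists of a safe asset $S^0$, with $S^0_0=1$, and of
$d$ risky assets, whose prices in units of $S^0$ form the vector $\widetilde S$.

\begin{ass}\label{ass: safe}
$S^0$ is c\`adl\`ag, and $0<\uS_t\le S^0_t\le\overline S^0_t$ for deterministic
functions $\uS$ and $\overline S^0$, with
\begin{equation}\label{eq: growth}
 \lim_{T\to\infty}\uS_T=\infty. \tag{GROWTH}
\end{equation}
\end{ass}

\begin{ass}\label{ass: NA}
For each $T$, the process $\widetilde S$ is a sigma-martingale on $[0,T]$ under some
probability $\qprob^T$ equivalent to $\prob$ on $\F_T$.
\end{ass}

Let $\X^T$ be the set of nonnegative wealth processes
$X=S^0(1+\int H\,d\widetilde S)$ on $[0,T]$, with $H$ predictable and
$\widetilde S$-integrable. It is convex and contains $S^0$. Call $X_T$ a
\emph{payoff}.

\begin{ass}\label{ass: wellposed}
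$\sup_{X\in\X^T}\expec[U^i(X_T)]<\infty$ for $i=0,1$ and every $T>0$.
\end{ass}

Under these assumptions each supremum is attained by some $X^{i,T}\in\X^T$
\citep{KZ}. As in GKRX, this fact gives the theorems their meaning; the proofs use
nothing about $X^{i,T}$ beyond its optimality. Define the wealth ratio, its
stochastic logarithm, and the \emph{myopic probability} by
\begin{equation}\label{eq: objects}
 r^T:=\frac{X^{1,T}}{X^{0,T}},\qquad
 \Pi^T:=\int_0^\cdot\frac{dr^T_u}{r^T_{u-}},\qquad
 \frac{d\prob^T}{d\prob}:=\frac{(X^{0,T}_T)^p}{\expec[(X^{0,T}_T)^p]}.
\end{equation}
Lemma~\ref{lem: numeraire} shows that these are well defined. Write $\expec^T$ for
the expectation under $\prob^T$.

\begin{thm}[Abstract Turnpike]\label{thm: abstract}
Under Assumptions \ref{ass: utility}--\ref{ass: wellposed}, for every $\epsilon>0$:
\begin{enumerate}
\item[a)] $\lim_{T\to\infty}\prob^T\big(\sup_{u\in[0,T]}|r^T_u-1|\ge\epsilon\big)=0$;
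\item[b)] $\lim_{T\to\infty}\prob^T\big([\Pi^T,\Pi^T]_T\ge\epsilon\big)=0$.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that $X^{0,T}$ is the restriction to $[0,T]$ of one process $X$, and that
$X_T/X_t$ is independent of $\F_t$ for $t\le T$. Then the density of $\prob^T$ on
$\F_t$ is $X_t^p/\expec[X_t^p]>0$ for all $T\ge t$. Hence both limits hold under
$\prob$ on each fixed interval $[0,t]$, which is Corollary 2.7 of GKRX.
\end{rem}

\subsection{A Turnpike for Diffusions}\label{subsec: diffusion}

Now let a state variable $Y$, with values in $E=(\alpha,\beta)\subseteq\Real$,
determine the safe rate $r_f(Y_t)$ and the cumulative excess returns $R$ of the
risky assets:
\[
 dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t,\qquad dR_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dZ_t .
\]
Here $\sigma$ is a $d\times d$ matrix, and
$dZ=\rho(Y)\,dW+\bar\rho(Y)\,dW^\perp$, where $W$ and $W^\perp$ are independent
Brownian motions of dimensions $1$ and $d$, and $\rho\rho'+\bar\rho\bar\rho'$ is the
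identity matrix. A prime on a vector or matrix denotes its transpose. The
investors' filtration $(\F_t)$ is generated by $(R,Y)$. To display the initial state
$Y_0=y$, write $\prob^y$ for $\prob$. Set $A=a^2$, $\Sigma=\sigma\sigma'$, and
$\Upsilon=\sigma\rho a$. Since the signs of $a$, $\rho$, and $dW$ can be changed
together, take $a=\sqrt A$.

\begin{ass}\label{ass: coeffs}
For some $\gamma\in(0,1]$, locally on $E$, $r_f$ is of class $C^\gamma$, $b$ and
$\mu$ are of class $C^{1,\gamma}$, and $A,\Sigma,\Upsilon$ are of class
$C^{2,\gamma}$. Everywhere, $A>0$ and $\Sigma$ is positive definite. The process $Y$
does not leave $E$ in finite time.\footnote{GKRX write the last condition in the
equivalent form of Feller's test.}
\end{ass}

\begin{ass}\label{ass: correl}
The total correlation $\rho'\rho$ is constant. With $q:=p/(p-1)$ and
$\delta:=(1-q\rho'\rho)^{-1}$, the potential
$c:=\delta^{-1}\big(pr_f-\frac q2\mu'\Sigma^{-1}\mu\big)$ is bounded above on $E$.
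\end{ass}

Fix $y_0\in E$, and put
\[
 B:=b-q\Upsilon'\Sigma^{-1}\mu,\qquad
 \cL:=\tfrac12A\,\partial^2_{yy}+B\,\partial_y,\qquad
 \hat m(y):=\frac1{A(y)}\exp\pare{\int_{y_0}^y\frac{2B(z)}{A(z)}\,dz}.
\]

\begin{ass}\label{ass: ergodic}
The ergodic HJB equation $\cL\hat v+c\hat v=\lambda\hat v$ has a solution with
$\lambda\in\Real$ and $0<\hat v\in C^2(E)$, such that
\begin{equation}\label{eq: ergodic conditions}
 \int_\alpha^{y_0}\frac{dy}{\hat v^2A\hat m}
 =\int_{y_0}^\beta\frac{dy}{\hat v^2A\hat m}=\infty,\qquad
 \int_E\hat v^2\hat m\,dy=1,\qquad \int_E\hat v\,\hat m\,dy<\infty .
\end{equation}
\end{ass}

\begin{thm}[Classic Turnpike]\label{thm: classic}
Let $0\ne p<1$. Under Assumptions \ref{ass: utility}--\ref{ass: wellposed} and
\ref{ass: coeffs}--\ref{ass: ergodic}, for all $y\in E$ and $\epsilon,t>0$:
\begin{enumerate}
\item[a)] $\lim_{T\to\infty}\prob^y\big(\sup_{u\in[0,t]}|r^T_u-1|\ge\epsilon\big)=0$;
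\item[b)] $\lim_{T\to\infty}\prob^y\big([\Pi^T,\Pi^T]_t\ge\epsilon\big)=0$.
\end{enumerate}
\end{thm}

The last theorem identifies the limit. Let $\hat X$ be the wealth process, from unit
capital, of the \emph{long-run portfolio}, whose risky weights are
\begin{equation}\label{eq: long-run}
 \hat\pi=\frac1{1-p}\Sigma^{-1}\pare{\mu+\delta\Upsilon\frac{\hat v_y}{\hat v}}(Y).
\end{equation}
Set $\hat r^T:=X^{1,T}/\hat X$ and
$\hat\Pi^T:=\int_0^\cdot d\hat r^T_u/\hat r^T_{u}$.

\begin{thm}[Explicit Turnpike]\label{thm: explicit}
In the setting of Theorem~\ref{thm: classic}, for all $y\in E$ and $\epsilon,t>0$:
\begin{enumerate}
\item[a)] $\lim_{T\to\infty}\prob^y\big(\sup_{u\in[0,t]}|\hat r^T_u-1|\ge\epsilon\big)=0$;
\item[b)] $\lim_{T\to\infty}\prob^y\big([\hat\Pi^T,\hat\Pi^T]_t\ge\epsilon\big)=0$.
\end{enumerate}
For isoelastic $U$, both limits hold without \eqref{eq: growth}.
\end{thm}

\subsection{An Application}

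Because the proof of the abstract turnpike is quantitative, it also bounds the speed
of convergence, whether or not the market is complete.

\begin{exa}
Let Assumptions \ref{ass: utility}--\ref{ass: wellposed} hold, and suppose that
$\fR(x)=1+O(x^{-g})$ as $x\uparrow\infty$, for some $g>0$. Choose
$\eta=(\uS_T)^{-g/(1+g)}$ in Proposition~\ref{prop: payoff}, and apply
Lemma~\ref{lem: supermart}. For fixed $\epsilon$, both probabilities in
Theorem~\ref{thm: abstract} are then $O\big((\uS_T)^{-g/(2+2g)}\big)$. We do not
claim that this exponent is sharp. In the pooled fund studied by GKRX, $U'$ is a
positive combination of powers $x^{-\gamma_j}$, with
$0<\gamma_1<\gamma_2<\dots<\gamma_n$. After rescaling $U$, the bound applies with
$p=1-\gamma_1$ and $g=\gamma_2-\gamma_1$.
\end{exa}

\section{Proof of the Abstract Turnpike}\label{sec: abstract}

Assumptions \ref{ass: utility}--\ref{ass: wellposed} are in force in this section.
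The proof revolves around the expected shortfall $\expec^T[(1-r^T_T)^+]$. The first
subsection shows that it vanishes as $T\to\infty$, and the second that it controls
both wealth processes and portfolios.

\subsection{Convergence of optimal payoffs}

The next lemma is standard. Its proof is included to show that duality plays no role
in it.

\begin{lem}\label{lem: numeraire}
The processes $X^{i,T}$ and their left limits are strictly positive, $r^T$ is a
$\prob^T$-supermartingale, and
\begin{equation}\label{eq: numeraire}
 \expec^T\big[X_T/X^{0,T}_T\big]\le1\qquad\text{for all }X\in\X^T .
\end{equation}
\end{lem}

\begin{proof}
Put $\xi=X^{i,T}_T$. Then $U^i(\xi)$ is integrable, since the optimal value is at
least $U^i(\uS_T)$ and is not $+\infty$. Let $\zeta>0$ be a payoff with $U^i(\zeta)$
integrable. The quotients $\big(U^i(\xi+s(\zeta-\xi))-U^i(\xi)\big)/s$ have
nonpositive expectations, and increase as $s$ decreases from $1$ to $0$. By monotone
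convergence,
\[
 \expec\big[(U^i)'(\xi)(\zeta-\xi)\big]\le0 .
\]
The choice $\zeta=S^0_T$ gives $\xi>0$, because $(U^i)'(0)=\infty$. Thus the
nonnegative $\qprob^T$-supermartingale $X^{i,T}/S^0$ has paths bounded away from
zero. For $i=0$, the choice $\zeta=(\xi+X_T)/2\ge\xi/2$ gives \eqref{eq: numeraire}.

Finally, take $s<t\le T$ and $C\in\F_s$. Invest in $X^{0,T}$ at all times, except
that on $C$ all wealth is moved to $X^{1,T}$ during $(s,t]$. The payoff is
$X^{0,T}_T(1_{C^c}+1_C\,r^T_t/r^T_s)$, and \eqref{eq: numeraire} yields
$\expec^T[1_C\,r^T_t/r^T_s]\le\prob^T(C)$. Hence $\expec^T[r^T_t\,|\,\F_s]\le r^T_s$.
\end{proof}

Set $\Phi(x):=\sup_{z\ge x}|\fR(z)-1|$ for $x>0$. By \eqref{eq: conv}, $\Phi$ is
finite and tends to zero at infinity. The following estimate is the heart of the
paper.

\begin{prop}\label{prop: payoff}
Let $\kappa=4^{1-p}$. For all $T>0$ and $\eta\in(0,1/4]$,
\begin{equation}\label{eq: shortfall}
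 \expec^T\big[(1-r^T_T)^+\big]\le
 2\sqrt{\frac{2\kappa}{1-p}\Big(\eta+\Phi(\eta\uS_T)\Big)}+2\eta .
\end{equation}
In particular, $\lim_{T\to\infty}\expec^T[(1-r^T_T)^+]=0$.
\end{prop}

\begin{proof}
Compare $X^{1,T}_T$ with the payoff
\begin{equation}\label{eq: competitor}
 V:=\tfrac12X^{1,T}_T+\pare{\tfrac12-\eta}X^{0,T}_T+\eta S^0_T .
\end{equation}
Denote by $r$, $w$, $s$ the ratios of $X^{1,T}_T$, $V$, $S^0_T$ to $X^{0,T}_T$. By
\eqref{eq: numeraire}, each of them has $\prob^T$-expectation at most one. By
construction,
\begin{equation}\label{eq: three facts}
 |\fR(V)-1|\le\Phi(\eta\uS_T),\qquad w^{p-1}\le\kappa,\qquad
 r-w=w-1+2\eta(1-s),
\end{equation}
where the two inequalities hold because $V\ge\eta\uS_T$ and $w\ge1/4$.

Since $U(V)$ is bounded below, optimality and concavity give
\[
 0\le\expec\big[U(X^{1,T}_T)-U(V)\big]\le\expec\big[U'(V)(X^{1,T}_T-V)\big].
\]
Divide by $\expec[(X^{0,T}_T)^p]$, and use \eqref{eq: three facts} together with
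$\expec^T|r-w|\le2$:
\begin{align*}
 0\le\expec^T\big[\fR(V)\,w^{p-1}(r-w)\big]
 &\le\expec^T\big[w^{p-1}(r-w)\big]+2\kappa\,\Phi(\eta\uS_T)\\
 &\le\expec^T\big[w^{p-1}(w-1)\big]+2\kappa\big(\eta+\Phi(\eta\uS_T)\big).
\end{align*}
Adding $0\le\expec^T[1-w]$ and rearranging,
\[
 \expec^T\big[(w^{p-1}-1)(1-w)\big]\le2\kappa\big(\eta+\Phi(\eta\uS_T)\big).
\]
The integrand is nonnegative. On $\{w\le1\}$ it is at least $(1-p)(1-w)^2$, because
the convex function $w^{p-1}$ lies above its tangent at $1$. Thus, by the
Cauchy--Schwarz inequality, the square root in \eqref{eq: shortfall} bounds
$\expec^T[(1-w)^+]$. The identity in \eqref{eq: three facts} gives
$(1-r)^+\le2(1-w)^++2\eta s$, which proves \eqref{eq: shortfall}. For the last
claim, let $T\to\infty$, using \eqref{eq: growth}, and then $\eta\downarrow0$.
\end{proof}

\subsection{Convergence of wealth processes}

A positive supermartingale that is unlikely to end much below its initial value
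cannot move much on the way. The next lemma is a quantitative form of
\citet[Theorem 2.5 and Remark 2.6]{Kardaras}. Its constants depend neither on the
probability nor on the horizon.

\begin{lem}\label{lem: supermart}
Under any probability $\prob$, let $M$ be a c\`adl\`ag supermartingale on $[0,T]$,
with $M_0=1$, $M>0$, and $M_->0$. Set $L=\int_0^\cdot dM/M_-$ and
$\ell=\expec[(1-M_T)^+]$. Then, for every $\epsilon>0$,
\[
 \prob\Big(\sup_{u\le T}|M_u-1|>\epsilon\Big)\le\frac{2\ell}\epsilon,\qquad
 \prob\big([L,L]_T\ge\epsilon\big)\le4\ell+\frac{36\,\ell}\epsilon .
\]
\end{lem}

\begin{proof}
Let $\tau=\inf\{u:|M_u-1|>\epsilon\}\wedge T$. Since
$M_\tau\ge\expec[M_T\,|\,\F_\tau]$, Jensen's inequality gives
$\expec[(1-M_\tau)^+]\le\ell$. Hence
$\expec|M_\tau-1|=2\expec[(1-M_\tau)^+]+\expec[M_\tau-1]\le2\ell$, and Markov's
inequality yields the first bound.

Next, set $I=\int_0^\cdot e^{-M_-}dM$. It\^o's formula, with Taylor's theorem
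applied to each jump, gives
\[
 Q_u:=e^{-M_u}-e^{-1}+I_u\ \ge\ \tfrac12\exp\Big(-\sup_{s\le T}M_s\Big)[M,M]_u\ \ge\ 0 .
\]
In particular $I\ge-1$. By the Doob--Meyer decomposition of $M$, the process $I$ is
dominated by a local martingale starting at zero. The latter is bounded below, hence
$\expec[I_T]\le0$. As $e^{-x}-e^{-1}\le(1-x)^+$ for $x\ge0$, it follows that
$\expec[Q_T]\le\ell$. Outside an event of probability at most $4\ell$, the path of
$M$ stays in $[1/2,3/2]$, and then
$[L,L]_T\le4[M,M]_T\le8e^{3/2}Q_T\le36\,Q_T$. Markov's inequality yields the second
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: abstract}]
By Lemma~\ref{lem: numeraire}, Lemma~\ref{lem: supermart} applies to $M=r^T$ under
$\prob^T$. By Proposition~\ref{prop: payoff}, the corresponding $\ell$ tends to zero.
\end{proof}

\section{Proof of the Turnpike for Diffusions}\label{sec: diffusion}

The first subsection finds the finite-horizon isoelastic optimizer in a family of
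portfolios indexed by a scalar process $k$. The second places the long-run portfolio
in the same family, and the third shows that the indices converge. These three
subsections use only $0\ne p<1$ and Assumptions
\ref{ass: coeffs}--\ref{ass: ergodic}.

Coefficients are evaluated at $Y$, and $\Exp$ is the stochastic exponential. Put
$\theta=\sigma^{-1}\mu$, so that $|\theta|^2=\mu'\Sigma^{-1}\mu$ and
$a\rho'\theta=\Upsilon'\Sigma^{-1}\mu$. Since $a>0$ and $a,b$ are locally Lipschitz,
$Y$ and $W$ generate the same augmented filtration $(\F^W_t)$.

\subsection{The finite-horizon optimizer}

For an $(\F^W_t)$-predictable process $k$ with $\int_0^Tk_u^2\,du<\infty$ a.s., let
$X(k)\in\X^T$ be the wealth process with risky weights $(\sigma')^{-1}\phi(k)$, where
\[
 \phi(k):=\frac{\theta+\delta k\rho}{1-p},\qquad\text{so that}\qquad
 \frac{dX(k)}{X(k)}=r_f\,dt+\phi(k)'(\theta\,dt+dZ).
\]
Define also the positive processes
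\begin{gather*}
 G:=e^{\int_0^\cdot c\,du}\,\Exp\Big(-q\int\rho'\theta\,dW\Big),\qquad
 N(k):=\Exp\Big(\int(k-q\rho'\theta)\,dW\Big),\\
 \Gamma(k):=N(k)/G,\qquad D(k):=X(k)^p\,\Gamma(k)^\delta .
\end{gather*}
Note that $\expec[G_t]\le e^{t\sup c}$, and that $\Gamma=\Gamma(k)$ is the unique
solution of
\begin{equation}\label{eq: Gamma}
 d\Gamma/\Gamma=(qk\rho'\theta-c)\,dt+k\,dW,\qquad\Gamma_0=1 .
\end{equation}

\begin{lem}\label{lem: verification}
For every $X\in\X^T$, the process $D(k)X/X(k)$ is a nonnegative local martingale.
Moreover, $\expec[D_T(k)]=\expec[N_T(k)]$.
\end{lem}

\begin{proof}
Write $\phi=\phi(k)$ and $D=D(k)$. By It\^o's formula, the drift of $dD/D$ is
\[
 pr_f+\Big\{p\phi'(\theta+\delta k\rho)-\tfrac12p(1-p)|\phi|^2\Big\}
 +\delta(qk\rho'\theta-c)+\tfrac12\delta(\delta-1)k^2 .
\]
The term in braces equals $-\frac q2|\theta+\delta k\rho|^2$. By the definition of
$c$, the sum reduces to $\frac12\delta k^2(\delta-1-q\delta\rho'\rho)$, which is zero
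by the definition of $\delta$. Therefore
\begin{equation}\label{eq: D}
 dD/D=p\phi'dZ+\delta k\,dW=(k-q\rho'\theta)\,dW+p\phi'\bar\rho\,dW^\perp .
\end{equation}
Each $X\in\X^T$ satisfies $dX=r_fX\,dt+\psi'(\theta\,dt+dZ)$ for some $\psi$, whence
\[
 d\pare{\frac X{X(k)}}=\frac{(\psi-X\phi)'}{X(k)}\big(dZ-(\phi-\theta)\,dt\big).
\]
Since $d[Z,D]=D(p\phi+\delta k\rho)\,dt=D(\phi-\theta)\,dt$, integration by parts
proves the first claim. By \eqref{eq: D},
$D=N(k)\,\Exp(\int p\phi'\bar\rho\,dW^\perp)$. Given $W$, the last integral has a
deterministic, square-integrable integrand, so its stochastic exponential has
conditional mean one. This proves the second claim.
\end{proof}

By martingale representation, every positive $(\F^W_t)$-martingale starting at one is
of the form $N(k)$. Define $k^T$ by
\begin{equation}\label{eq: kT}
 N_u(k^T)=\expec[G_T\,|\,\F^W_u]\big/\expec[G_T],\qquad u\in[0,T].
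\end{equation}

\begin{prop}\label{prop: optimal}
$X^{0,T}=X(k^T)$, and $D(k^T)$ is the density process of $\prob^T$ with respect to
$\prob^y$.
\end{prop}

\begin{proof}
Put $D=D(k^T)$ and $\xi=X_T(k^T)$. By Lemma~\ref{lem: verification},
$\expec[D_T]=1$, so $D$ is a martingale. As $\Gamma_T(k^T)=1/\expec[G_T]$ is a
constant, $D_T=\xi^p/\expec[\xi^p]$. For $X\in\X^T$, the process $DX/X(k^T)$ is a
supermartingale, and hence
\[
 \expec[U^0(X_T)-U^0(\xi)]\le\expec[\xi^{p-1}(X_T-\xi)]\le0 .
\]
Thus $X(k^T)$ is optimal, and $X^{0,T}_T=\xi$ by strict concavity. The
supermartingale $DX^{0,T}/X(k^T)$ has the same initial and final values as the
martingale $D$, so the two coincide.
\end{proof}

\subsection{The long-run probability}

Let $\hat k=(a\hat v_y/\hat v)(Y)$. Then $(\sigma')^{-1}\phi(\hat k)$ is the
portfolio \eqref{eq: long-run}, that is, $X(\hat k)=\hat X$. By It\^o's formula and
the ergodic HJB equation, $e^{-\lambda t}\hat v(Y_t)/\hat v(y)$ solves
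\eqref{eq: Gamma} with $k=\hat k$. Hence
\begin{equation}\label{eq: G}
 G_t=e^{\lambda t}\,\hat v(y)\,N_t(\hat k)\big/\hat v(Y_t).
\end{equation}

Let $\hP^z$ be the law, from $z\in E$, of the diffusion with generator
$\cL+A(\hat v_y/\hat v)\partial_y$. Up to constants, its scale density is
$1/(\hat v^2A\hat m)$ and its speed measure is $\nu(dz):=\hat v^2\hat m(z)\,dz$.
Recall the ergodic theorem for scalar diffusions (\citealp[V.52--54]{RW};
\citealp[Chapter 23]{Kallenberg}): if the scale function is unbounded at both
endpoints and the speed measure $\nu$ is a probability, then the diffusion does not
explode, $\nu$ is invariant, and from every starting point the law at time $T$
converges to $\nu$ in total variation. By \eqref{eq: ergodic conditions}, this theorem
applies.

The drift of this diffusion is $b+a(\hat k-q\rho'\theta)$. Therefore, for any
nonnegative functional $F$ of the path on $[0,t]$,
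\begin{equation}\label{eq: Girsanov}
 \hE^y[F(Y)]=\expec^y[N_t(\hat k)F(Y)] .
\end{equation}
Indeed, if $F$ vanishes on paths that leave a given compact subinterval of $E$, this
follows from Girsanov's theorem with a bounded integrand and uniqueness in law. As
neither diffusion explodes, monotone convergence gives the general case. Thus $\hP^y$
may be viewed as the probability on $\F^W_t$ with density $N_t(\hat k)>0$.

Define $h(s,z):=\hE^z[1/\hat v(Y_s)]$, and let $K=(\sup c-\lambda)^+$. By
\eqref{eq: G} and \eqref{eq: Girsanov},
$h(s,z)=e^{-\lambda s}\expec^z[G_s]/\hat v(z)\le e^{Ks}/\hat v(z)$. Hence $h$ is
finite and, by the Markov property,
\begin{equation}\label{eq: h growth}
 h(T,y)=\hE^y[h(s,Y_{T-s})]\le e^{Ks}h(T-s,y),\qquad0\le s\le T .
\end{equation}
Because $1/\hat v$ may be unbounded, the limit of $h$ needs an argument. GKRX take it
from the heat kernel asymptotics of \citet{Pinchover}, but \eqref{eq: h growth}
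allows a direct proof.

\begin{lem}\label{lem: ergodic}
For every $y\in E$,
$\lim_{T\to\infty}h(T,y)=\bar h:=\int_E\hat v\,\hat m\,dz\in(0,\infty)$.
\end{lem}

\begin{proof}
The ergodic theorem, applied to $\min(1/\hat v,n)$ for each $n$, shows that
$\liminf_Th(T,z)\ge\bar h$ for all $z$. For the upper bound, fix $\epsilon\in(0,1)$,
and let $\tau$ be the hitting time of $y$. In natural scale, $Y$ is a Brownian motion
on a clock whose rate is bounded away from zero near $y$. Hence
$\hP^z(\tau\le\epsilon)\ge1-\epsilon$ for all $z$ in some open interval $J$ around
$y$. For $z\in J$ and $T\ge\epsilon$, the strong Markov property and
\eqref{eq: h growth} give
\[
 h(T,z)\ge\hE^z\big[h(T-\tau,y)1_{\{\tau\le\epsilon\}}\big]
 \ge(1-\epsilon)e^{-K\epsilon}h(T,y).
\]
Since $\nu$ is invariant,
\[
 \bar h=\int_Eh(T,z)\,\nu(dz)\ge(1-\epsilon)e^{-K\epsilon}\nu(J)\,h(T,y)
 +\int_{E\setminus J}h(T,z)\,\nu(dz).
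\]
By Fatou's lemma, the last integral has lower limit at least $(1-\nu(J))\bar h$. As
$\nu(J)>0$, it follows that $(1-\epsilon)e^{-K\epsilon}\limsup_Th(T,y)\le\bar h$. Now
let $\epsilon\downarrow0$.
\end{proof}

\subsection{Convergence of densities and wealth processes}

\begin{prop}\label{prop: CRRA}
Let $\Lambda^T=\log(X^{0,T}/\hat X)$. For each $t>0$, in $\prob^y$-probability as
$T\to\infty$,
\[
 [\Lambda^T,\Lambda^T]_t\to0,\qquad\sup_{u\le t}|\Lambda^T_u|\to0,\qquad
 D_t(k^T)\to D_t(\hat k).
\]
\end{prop}

\begin{proof}
The ratio $M^T:=N(k^T)/N(\hat k)$ is a positive continuous
$(\hP^y,(\F^W_u))$-martingale on $[0,t]$, starting at one. By \eqref{eq: kT},
\eqref{eq: G}, Bayes' rule, and Lemma~\ref{lem: ergodic},
\[
 M^T_t=\frac{\hE^y[1/\hat v(Y_T)\,|\,\F^W_t]}{\hE^y[1/\hat v(Y_T)]}
 =\frac{h(T-t,Y_t)}{h(T,y)}\longrightarrow1 .
\]
Thus $\hE^y[(1-M^T_t)^+]\to0$ by bounded convergence. Lemma~\ref{lem: supermart} now
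shows that $\int_0^t(k^T-\hat k)^2du$, which is the bracket of the stochastic
logarithm of $M^T$, vanishes in probability under $\hP^y$, hence under $\prob^y$. With
$\Delta^T:=\phi(k^T)-\phi(\hat k)=\delta(k^T-\hat k)\rho/(1-p)$,
Proposition~\ref{prop: optimal} gives
\[
 \Lambda^T=\int_0^\cdot(\Delta^T)'dZ
 +\int_0^\cdot(\Delta^T)'\big(\theta-\phi(\hat k)\big)\,du
 -\frac12\int_0^\cdot|\Delta^T|^2du .
\]
Therefore $[\Lambda^T,\Lambda^T]_t=\int_0^t|\Delta^T|^2du\to0$. The first term is a
continuous local martingale with this bracket, and the second is controlled by the
Cauchy--Schwarz inequality, so all three terms vanish in probability, uniformly on
$[0,t]$. Finally, $D_t(k^T)/D_t(\hat k)=e^{p\Lambda^T_t}(M^T_t)^\delta\to1$.
\end{proof}

\subsection{Proof of the results in Section~\ref{subsec: diffusion}}

\begin{proof}[Proof of Theorem~\ref{thm: classic}]
Let $C_T\in\F_t$ be the event in a) or in b). By Proposition~\ref{prop: optimal} and
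Theorem~\ref{thm: abstract}, $\expec^y[D_t(k^T)1_{C_T}]=\prob^T(C_T)\to0$. By
Proposition~\ref{prop: CRRA}, $D_t(k^T)$ converges in probability to a strictly
positive limit. Hence $1_{C_T}\to0$ in $\prob^y$-probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: explicit}]
All wealth processes are continuous, and $\log\hat r^T=\log r^T+\Lambda^T$. Thus
\[
 \hat r^T=r^Te^{\Lambda^T},\qquad
 [\hat\Pi^T,\hat\Pi^T]_t\le2[\Pi^T,\Pi^T]_t+2[\Lambda^T,\Lambda^T]_t ,
\]
and both claims follow from Theorem~\ref{thm: classic} and
Proposition~\ref{prop: CRRA}. If $U$ is isoelastic, then $r^T\equiv1$, and
Proposition~\ref{prop: CRRA} suffices. Its proof does not use \eqref{eq: growth}.
\end{proof}

\end{document}
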